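# Transformers with One Extra Head Provably Learn Convolutions and Low-Rank Linear Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-head attention can express a convolution, but it has been unclear whether gradient descent finds such a solution, and how many heads it needs. We study this question for one-layer transformers with position-only softmax attention and show that the answer turns on one extra head. For arbitrary labels and spatially correlated, possibly non-Gaussian inputs, gradient descent on $R+1$ heads matches the global optimum of the $R$-head model up to $\epsilon$, using polynomially many steps and samples. Reaching that loss with $R$ heads is NP-hard for every fixed $R$. When the labels come from a nondegenerate teacher of rank $R$, the student with $R+1$ heads recovers it at a linear rate. This covers multi-hop linear filters on irregular graphs and, for Gaussian inputs, multi-channel ReLU convolutions. With $R$ heads, no method satisfying the standard descent inequality can beat the rate $1/T$ on a local teacher by more than logarithmic factors. The proofs show that, at a suitable temperature and random initialization, the differences between heads follow a subspace iteration that finishes before any softmax saturates.

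## 1 Introduction

Transformers have replaced convolutional and graph networks in many applications, although their architecture builds in little of the geometry that those networks exploit. A common explanation is that attention learns this geometry from data. Cordonnier et al. (2020) supported it by proving that a layer with one head per kernel position can express any convolution, and by observing convolution-like heads in trained models. Their theorem does not say whether training succeeds.

Several works analyze training with a single head. Jelassi et al. (2022) showed that positional attention learns patch associations, and Wang et al. (2024) showed that attention learns sparse token selection. Zhang et al. (2026) unified such tasks through teachers of the form $\sigma(V^*XS^*)$, where each column of $S^*$ averages $K$ tokens. They proved that gradient descent on one head learns these teachers from Gaussian inputs at the tight rate $\Theta(1/T)$. Such a teacher applies the same matrix to every token it reads. A $3\times3$ convolution applies nine different matrices, so it generally lies outside their class and requires several heads.

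Several heads make the problem much harder. Heads can collapse onto the same pattern, and a saturated softmax is slow to change. Yüksel et al. (2026) analyze this competition for isotropic inputs and orthogonal teacher matrices, through idealized stages that the true dynamics follow for a finite time. To our knowledge, no polynomial-time guarantee from random initialization was known for learning a general convolution with a number of heads close to the kernel size.

We prove such a guarantee, together with one that needs no teacher at all. Our contributions are the following.

- **A global guarantee for arbitrary labels.** Gradient descent on $R+1$ heads competes with every linear teacher of rank $R$, and hence with the best $R$-head transformer (Theorem 3.1). All weights are trained together, with one constant step size and no regularizer, projection or added noise. No spectral gap is assumed.
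- **The extra head is computationally necessary.** For every fixed $R$, approximating the optimal $R$-head loss is NP-hard, even for Gaussian inputs and noiseless linear labels (Theorem 3.2).
- **Exact recovery with a sharp head count.** With $R+1$ heads, gradient descent recovers linear teachers and ReLU convolutions of rank $R$ at a linear rate (Theorem 3.3). For local teachers, fewer heads cannot achieve this (Theorem 3.4). In particular, ten heads suffice for a $3\times3$ convolution, however large the image and the number of channels.

## 2 Problem setup

The input is $X=[x_1,\dots,x_D]\in\mathbb R^{d\times D}$. Let $\mathcal C$ be the space of real $D\times D$ matrices whose columns all have the same sum. We consider teachers

$$f^*(X)=\sigma\Big(\sum_{r=1}^R V_r^*XS_r^*\Big),\qquad V_r^*\in\mathbb R^{M\times d},\quad S_r^*\in\mathcal C, \tag{1}$$

where $\sigma(z)=\max(z,\kappa z)$ with $\kappa\in[0,1]$. Thus $\sigma$ is ReLU, leaky ReLU or the identity. The entries of $S_r^*$ may have either sign. As $R$ varies, the sum in (1) ranges over all linear maps that send constant sequences to constant sequences, a property that every position-only attention layer has.

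Fix a Frobenius-orthonormal basis of $\mathcal C$, and write $s\in\mathbb R^N$ for the vector representing $S\in\mathcal C$. The sum in (1) is determined by the *coefficient matrix*

$$A^*=\sum_r \operatorname{vec}(V_r^*)\,s_r^{*\top}\in\mathbb R^{Md\times N}.$$

We denote that sum by $g_{A^*}(X)$ and call $\operatorname{rank}A^*$ the rank of the teacher. The $d$ rows belonging to output channel $m$ form the block $A_m^*$. The unit vector $u$ represents uniform attention $\mathbf 1\mathbf 1^\top/D$, and $\Pi=I-uu^\top$.

**Example 2.1 (Convolution).** Index the tokens by a finite abelian group, such as a periodic image grid. A convolution with support $\mathcal K$ outputs $\sigma(\sum_{j\in\mathcal K}V_j^*x_{i+j})$ at position $i$. Here $S_j^*$ is a shift matrix, and the rank is $\dim\operatorname{span}\{V_j^*\}\le|\mathcal K|$. We call linear combinations of shift matrices *circulant*.

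**Example 2.2 (Graph filters).** If $S$ is the column-stochastic random-walk matrix of any graph, then $\sum_{r=0}^{R-1}V_r^*XS^r$ has rank at most $R$. A layer with separate weights for a node and for the mean of its neighbors has rank at most two.

**Example 2.3 (Attention teachers).** The teachers of Zhang et al. (2026) have rank one. Every $R$-head transformer of the form (2) below has rank at most $R$.

**One-layer transformer.** The student is the multi-head version of the model of Zhang et al. (2026):

$$\mathrm{TF}(X)=\sigma\Big(\sum_{h=1}^H W_{V,h}XS_h\Big),\qquad S_h=\mathcal S(\Theta_h),\qquad \Theta_h=\frac{P^\top W_{KQ,h}P}{\tau}. \tag{2}$$

Here $P$ is an orthogonal positional encoding, $\mathcal S$ is the column-wise softmax, and $\tau$ is a fixed temperature. We stack the vectors $v_h=\operatorname{vec}(W_{V,h})$, $s_h$ and $\theta_h$ as the columns of $\mathbf V$, $\mathbf S$ and $\boldsymbol\Theta$. Then $\mathrm{TF}=\sigma\circ g_A$ with $A=\mathbf V\mathbf S^\top$.

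## 3 Main results

Given labels $Y\in\mathbb R^{M\times D}$, we run gradient descent on all the weights $W=(W_{V,h},W_{KQ,h})_{h\le H}$:

$$\mathcal L(A)=\tfrac12\,\mathbb E\|Y-\sigma(g_A(X))\|_F^2,\qquad W^{(t+1)}=W^{(t)}-\eta\nabla_W\mathcal L. \tag{3}$$

We use the convention $\sigma'(0)=(1+\kappa)/2$.

One small number $\alpha$ sets all hyperparameters. Put $k=H-1$, and let $Q\in\mathbb R^{H\times k}$ have orthonormal columns orthogonal to $\mathbf 1$. Let $\Xi$ be a uniformly random orthonormal $k$-frame in the space given below.

| Scheme | $\eta$ | $\tau$ | $\mathbf V^{(0)}$ | $\boldsymbol\Theta^{(0)}$ | $\Xi$ is drawn in |
|---|---|---|---|---|---|
| I | $\alpha$ | $\alpha^{-3/2}$ | $\alpha^{-1}\Xi Q^\top$ | $0$ | $\mathbb R^{Md}$ |
| II | $\alpha$ | $\alpha^{-5/2}$ | $0$ | $\alpha D\,\Xi Q^\top$ | circulant matrices with zero column sums |

Both schemes place the heads at the vertices of a randomly rotated regular simplex, independently of the data. On convolutional teachers Scheme II keeps the logits circulant, so it amounts to training a relative positional bias. One may equally keep $\tau=\sqrt D$ and rescale the learning rate of $W_{KQ}$.

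For the identity activation we assume only that

$$\mathbb E[X_{aj}X_{bl}]=\delta_{ab}\Sigma_{jl}\quad\text{for some }\Sigma\succ0. \tag{4}$$

This allows arbitrary correlation between positions. Any nonsingular second moment that factors over channels and positions takes this form after the channels are whitened.

Throughout, $\delta\in(0,1)$ is a failure probability, $c$ is a sufficiently large absolute constant, and $\Lambda\ge2$ is an upper bound on

$$d,\quad D,\quad M,\quad 1/\delta,\quad \|\Sigma\|,\quad \|\Sigma^{-1}\|,\quad \mathbb E\|Y\|_F^2 .$$

Let $\mathcal L_R^{\rm TF}$ be the infimum of the loss over $R$-head transformers (2).

**Theorem 3.1 (Arbitrary labels).** *Let $\sigma$ be the identity, assume (4), and let $1\le R\le Md$. Train $H=R+1$ heads by Scheme I with $\alpha\le\Lambda^{-c}$. With probability at least $1-\delta$, at iteration $T=\lfloor\alpha^{-25/8}\rfloor$,*

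$$\mathcal L(A^{(T)})\le\min_{\operatorname{rank}A\le R}\mathcal L(A)+\Lambda^c\alpha^{1/16}\le\mathcal L_R^{\rm TF}+\Lambda^c\alpha^{1/16}.$$

*If $\Lambda$ also bounds $\mathbb E\|X\|_F^4$ and $\mathbb E\|Y\|_F^4$, the same bound on the population loss holds when training uses the empirical loss of $n\ge\alpha^{-2}$ independent samples.*

Taking $\alpha=(\epsilon/\Lambda^c)^{16}$ gives error $\epsilon\in(0,1)$ with $\operatorname{poly}(\Lambda/\epsilon)$ steps and samples. The benchmark that gradient descent matches here is itself intractable to compute.

**Theorem 3.2 (Hardness without the extra head).** *Fix $R\ge1$. It is NP-hard to approximate $\mathcal L_R^{\rm TF}$ within $1/10$. This holds when $\sigma$ is the identity, $M=1$, $X$ has independent standard Gaussian entries, and each entry of $Y$ equals $\langle Z,X\rangle$ for a given $Z\in\{0,\pm1\}^{d\times D}$.*

For these instances $\Lambda$ is polynomial in the input size, and the loss of given weights is easy to evaluate. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm that returns $R$ heads can therefore come within $1/20$ of $\mathcal L_R^{\rm TF}$.

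When the labels come from a teacher, convergence is exact and geometric.

**Theorem 3.3 (Exact recovery).** *Let $Y=f^*(X)+\mathcal E$, where $f^*$ has rank $R\ge1$ and $\sigma_R(A^*\Pi)\ge1/\Lambda$. Let $H\ge R+1$ and $\alpha\le\Lambda^{-c}$. Consider either of the following settings.*

*(a) The activation is the identity, (4) holds, and $\mathbb E[\mathcal E_{mi}X_{aj}]=0$ for all indices. We use Scheme I, with $H\le Md+1$.*

*(b) The teacher is a convolution with any $\kappa\in[0,1]$, and $\|A_m^*\Pi\|_F\ge1/\Lambda$ for all $m$. The entries of $X$ are independent standard Gaussians, and $\mathcal E$ is centered and independent of $X$. We use Scheme II, with $H\le D$.*

*With probability at least $1-\delta$, the following hold for every $t\ge0$.*

1. *The excess loss satisfies $\mathcal L(A^{(t)})-\mathcal L(A^*)\le\Lambda^ce^{-\alpha^5t}$.*
2. *For every input $\tilde X$, we have $\|\mathrm{TF}^{(t)}(\tilde X)-f^*(\tilde X)\|_F^2\le\Lambda^ce^{-\alpha^5t}\|\tilde X\|_F^2$.*
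3. *Every attention matrix is within $\Lambda^c\alpha^{1/2}$ of uniform attention.*

Call a teacher *local* if there is an entry at which all the $S_r^*$ vanish. Every convolution whose kernel is smaller than the image is local. A vector $x$ in the row space of a local teacher satisfies $\langle x,u\rangle^2\le(1-D^{-2})\|x\|^2$. Hence $\sigma_R(A^*\Pi)\ge\sigma_R(A^*)/D$ and $\|A_m^*\Pi\|_F\ge\|A_m^*\|_F/D$. Part (b) therefore covers every local convolution with nonzero output channels. The student is not told the kernel's support, and the kernel matrices need not be orthogonal.

Conclusion 2 gives out-of-distribution generalization on all inputs. Conclusion 3 shows that a transformer can learn a convolution exactly while none of its attention maps looks local.

Part (a) also applies indirectly to ReLU teachers that are not convolutions. If $X$ and $-X$ have the same law, then $\sigma(g_{A^*}(X))-\frac{1+\kappa}{2}g_{A^*}(X)$ is even in $X$, and so is uncorrelated with $X$. Fitting the student's pre-activation to the labels thus recovers $A^*$ up to the known factor $(1+\kappa)/2$.

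The head count in Theorem 3.3 is optimal.

**Theorem 3.4 (Fewer heads are slow).** *Take the data model of Theorem 3.3(a) or (b), with a local teacher of rank $R$, and let $\ell$ be the excess loss. If $H<R$, then $\ell$ is bounded away from zero. If $H=R$, then for any temperature, every sequence of weights with*

$$\ell_{t+1}\le\ell_t-c_0\|W^{(t+1)}-W^{(t)}\|^2\quad\text{for some }c_0>0\text{ and all }t$$

*satisfies $\limsup_{t\to\infty}\,t(\log t)^3\,\ell_t=\infty$.*

For gradient descent, the hypothesis is the usual descent inequality, with $c_0=1/(2\eta)$.

## 4 Proof sketch of Theorem 3.1

**Step 1. Separating the mean head from the differences.** Define

$$\bar v=\mathbf V\mathbf 1,\quad \bar s=\mathbf S\mathbf 1/H,\quad \bar\theta=\boldsymbol\Theta\mathbf 1/H,\quad B=\alpha\mathbf VQ,\quad C=\alpha^{-1}\mathbf SQ.$$

Since $I_H=\mathbf 1\mathbf 1^\top/H+QQ^\top$, we have exactly

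$$A=\bar v\bar s^\top+BC^\top,\qquad \bar s^\top u=1,\qquad C^\top u=0. \tag{5}$$

The attention weights are positive, but $C$ has no sign constraint. Thus $R+1$ heads contain a signed factorization of rank $R$.

**Step 2. Four time scales.** In Scheme I, the variables $\bar v,C,B,\bar\theta$ have effective step sizes of order $\eta,\eta\alpha,\eta\alpha^2,\eta\alpha^3$. The first two are nearly stationary for most of the time during which $B$ moves. The mean logit $\bar\theta$, whose growth would saturate all heads together, barely changes. Up to errors with a small sum, we obtain Oja's subspace iteration

$$B_{t+1}=B_t+\eta\alpha^2(I-B_tB_t^\top)\Omega B_t \tag{6}$$

for a positive semidefinite matrix $\Omega$ determined by the data.

**Step 3. Excluding suboptimal stationary points.** Let $U$ span the top $R$ eigenvectors of $\Omega$. Random initialization makes $\sigma_R(U^\top B)$ at least inverse-polynomial. We show that errors in (6) reduce its square only additively, so they are never amplified. A nearly stationary point with this much overlap is nearly optimal.

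The value subspace must rotate for this to work. For $\Sigma=I$, the best loss of the model linearized at initialization exceeds $\mathcal L(A^*)$ by $\frac12(1-\frac R{Md})\|A^*\Pi\|_F^2$ in expectation, where $A^*$ is the least-squares coefficient matrix. A kernel argument therefore cannot give Theorem 3.1.

## 5 Conclusions and limitations

One extra head lets gradient descent match an NP-hard benchmark, and it changes the convergence on local teachers from sublinear to geometric. In particular, gradient descent can train multi-head attention to compute a general local convolution.

Our results concern one layer of position-only attention. They use an orthogonal initialization and a temperature that keep attention near uniform, so they do not explain the sharp heads seen in practice. The polynomial bounds have large, unoptimized exponents, and we report no experiments. Theorem 3.3 uses the population loss, and its ReLU case also requires Gaussian inputs and a circulant initialization. Content-based attention and deeper models remain open.

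## References

- F. Alimisis and B. Vandereycken (2022). Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent. arXiv:2209.03480.
- E. Arda, S. Cayci and A. Eryilmaz (2026). Finite-time analysis of gradient descent for shallow transformers. arXiv:2601.16514.
- S. Chen and Y. Li (2024). Provably learning a multi-head attention layer. arXiv:2402.04084.
- J.-B. Cordonnier, A. Loukas and M. Jaggi (2020). On the relationship between self-attention and convolutional layers. ICLR.
- P. Deora, R. Ghaderi, H. Taheri and C. Thrampoulidis (2023). On the optimization and generalization of multi-head attention. arXiv:2310.12680.
- N. Gillis and A. Kumar (2015). Exact and heuristic algorithms for semi-nonnegative matrix factorization. SIAM J. Matrix Anal. Appl. arXiv:1410.7220.
- S. Jelassi, M. Sander and Y. Li (2022). Vision transformers provably learn spatial structure. NeurIPS.
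- P. Marion and R. Berthier (2023). Leveraging the two-timescale regime to demonstrate convergence of neural networks. NeurIPS.
- T. Motzkin and E. Straus (1965). Maxima for graphs and a new proof of a theorem of Turán. Canad. J. Math.
- E. Oja (1989). Neural networks, principal components, and subspaces. Int. J. Neural Syst.
- R. Petit, C. Poon and G. Peyré (2026). On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.
- Y. Tian (2017). An analytical formula of population gradient for two-layered ReLU network and its applications in convergence and critical point analysis. ICML.
- J. von Oswald et al. (2023). Transformers learn in-context by gradient descent. ICML.
- Z. Wang, S. Wei, D. Hsu and J. D. Lee (2024). Transformers provably learn sparse token selection while fully-connected nets cannot. ICML.
- R. Ward and T. Kolda (2023). Convergence of alternating gradient descent for matrix factorization. arXiv:2305.06927.
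- N. Xiong, L. Ding and S. Du (2023). How over-parameterization slows down gradient descent in matrix sensing. arXiv:2310.01769.
- T. Ye and S. Du (2021). Global convergence of gradient descent for asymmetric low-rank matrix factorization. arXiv:2106.14289.
- T. Ye, L. Dong et al. (2025). Differential transformer. ICLR.
- O. K. Yüksel, R. Alvarez Lucendo and N. Flammarion (2026). Incremental learning of sparse attention patterns in transformers. arXiv:2602.19143.
- C. Zhang, Q. Zhao, Q. Gu and Y. Cao (2026). Transformers trained via gradient descent can provably learn a class of teacher models. arXiv:2603.22801.

## A Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\sigma_r(\cdot)$ for the $r$-th singular value, and $(\cdot)^+$ for the pseudoinverse. A subscript $t$ denotes the iteration, and a prime denotes the next iterate.

Both $a\lesssim b$ and $a=\mathcal O(b)$ mean $\|a\|\le\Lambda^{c'}b$ for an absolute constant $c'$. We write $a\asymp b$ when the bound holds in both directions. All dimensions are $\mathcal O(1)$, and implied exponents never depend on $\alpha$ or $t$.

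The constant $c$ in the theorems is chosen last. Thus a quantity bounded by $\mathcal O(\cdot)$ of a fixed positive power of $\alpha$ is smaller than any fixed negative power of $\Lambda$ that appears in the proofs.

## B Additional related works

**Optimization of multi-head attention.** Deora et al. (2023) and Arda et al. (2026) obtain guarantees by using many heads. Petit et al. (2026) prove conditional global convergence in the infinite-head limit. Chen and Li (2024) learn content-based attention by a specialized algorithm whose running time is exponential in the number of heads. These works allow content-dependent scores, whereas we obtain an exact head count for positional scores. Subtracting softmax heads to cancel a common background appears in von Oswald et al. (2023) and Ye et al. (2025).

**Matrix factorization.** The closest precedent for our head count is due to Gillis and Kumar (2015). They show that a factorization of rank $R+1$ with one nonnegative factor can match any factorization of rank $R$. They also show that the rank-one problem with this constraint is NP-hard. Their construction uses an SVD, while Theorem 3.1 concerns gradient descent through a softmax. Theorem 3.2 builds on their reduction, adding an approximation gap and a construction for every $R$.

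Ye and Du (2021) prove global convergence for unconstrained exact factorization. Imbalanced initialization is used by Ward and Kolda (2023) and Xiong et al. (2023), and time-scale separation by Marion and Berthier (2023). Iteration (6) is due to Oja (1989). Identity (14) below is a form of the weak quasi-convexity established by Alimisis and Vandereycken (2022).

## C Comparison with Zhang et al. (2026)

The main theorem of Zhang et al. (2026) treats $R=H=1$, uniform pooling over $K<D$ tokens, and Gaussian inputs. These teachers are local. Theorem 3.4 shows that their $1/T$ barrier persists, up to logarithms, whenever $H=R$. Theorem 3.3 shows that an extra head removes the barrier for linear and convolutional teachers.

Their theorem is not a special case of ours. It uses zero initialization and $\tau=\sqrt D$, trains through a ReLU for non-circulant patterns, and recovers $S^*$ as an attention map. Our proofs do not use it.

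## D Proof of Theorem 3.1

### D.1 Dynamics common to both schemes

Let $\ell(A)\ge0$ be the training loss minus its minimum over all $A$, and let $G=G(A)$ be its gradient. This subsection uses only the following properties, which we verify in each application:

$$\begin{gathered}\ell(\tilde A)\le\ell(A)+\langle G,\tilde A-A\rangle+\mathcal O(\|\tilde A-A\|^2),\qquad \|G\|\lesssim1+\|A\|,\\ \ell(0)\lesssim1,\qquad \ell(A)\le\ell(0)\ \Rightarrow\ \|A\|\lesssim1.\end{gathered} \tag{7}$$

Let $J(\theta)$ be the Jacobian of the column-wise softmax. It is symmetric, bounded and Lipschitz in $\theta$, and its range consists of matrices with zero column sums. On $\mathcal C$ it satisfies $J(\theta)=J(\theta)\Pi$ and $J(0)=\Pi/D$. Since $P$ is orthogonal, (3) reads

$$v_h'=v_h-\eta Gs_h,\qquad \theta_h'=\theta_h-\eta\tau^{-2}J(\theta_h)G^\top v_h. \tag{8}$$

In particular, the logits always have zero column sums.

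Define the slow factor $F$, its gradient $\hat G$, the fast residual $e$, and the slow step size $\bar\eta$ as follows.

| Scheme | $F$ | $\hat G$ | $e$ | $\bar\eta$ |
|---|---|---|---|---|
| I | $B$ | $GC$ | $\lVert G\bar s\rVert+\lVert\Pi G^\top B\rVert$ | $\alpha^3$ |
| II | $C$ | $\Pi G^\top B$ | $\lVert G\bar s\rVert+\lVert GC\rVert$ | $\alpha^4/D^2$ |

In both schemes $A_0=0$, $\bar\theta_0=0$ and $F_0=\Xi+\mathcal O(\alpha)$. Call an iterate *regular* if

$$\ell(A)\le\ell(0),\qquad \|F^\top F-I\|\le\tfrac12,\qquad \|\bar\theta\|\le\alpha^{1/2},\qquad \|\boldsymbol\Theta\|\le1.$$

**Lemma D.1.** *At a regular iterate, $\bar v,B,C,G=\mathcal O(1)$, $\boldsymbol\Theta=\mathcal O(\alpha^{1/2})$ and $s_h=u+\mathcal O(\alpha^{1/2})$. Moreover, $\|\boldsymbol\Theta'\|\le1$, and:*

1. *$\ell(A)-\ell(A')\gtrsim\bar\eta\,(\|\hat G\|^2+e^2/\alpha)$.*
2. *$F'=F-\bar\eta\hat G+\mathcal O(\bar\eta\alpha^{1/2}\|G\|)$, and $F^\top\hat G=\mathcal O(e)$.*
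3. *$\bar\theta'-\bar\theta=\mathcal O(\bar\eta\alpha\|G\|)$.*

*Proof.* By (7), $A,G=\mathcal O(1)$. By (5), $\bar v=Au$ and $BC^\top=A-\bar v\bar s^\top$ are $\mathcal O(1)$. Since $F$ is well conditioned, both $B$ and $C$ are $\mathcal O(1)$. Hence $\mathbf V=\mathcal O(1/\alpha)$, and any two attention matrices differ by $\mathcal O(\alpha)$.

All attention weights are at least $e^{-2}/D$, and $\Theta_h$ is obtained by centering the columns of the entrywise logarithm of $S_h$. Therefore $\theta_h-\bar\theta=\mathcal O(\alpha)$. This gives the bounds on $\boldsymbol\Theta$ and $s_h$, and then (8) gives $\boldsymbol\Theta'=\mathcal O(\alpha^{1/2})$.

*Part 1.* Because $\|\mathbf V\|/\tau\lesssim1$, the map $W\mapsto A$ has first and second derivatives $\mathcal O(1)$ along the step. Write $\nabla$ for the gradient in $W$. By (7),

$$\ell(A')\le\ell(A)-\eta\|\nabla\|^2+\mathcal O(\eta^2\|\nabla\|^2)\le\ell(A)-\tfrac\eta2\|\nabla\|^2.$$

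The value part of $\|\nabla\|^2$ is $\|G\mathbf S\|^2=H\|G\bar s\|^2+\alpha^2\|GC\|^2$. Since $J(\theta_h)=\Pi/D+\mathcal O(\alpha^{1/2})$, we have $\|J(\theta_h)x\|\ge\|\Pi x\|/(2D)$ for all $x$. The key-query part is therefore at least

$$\frac{\|\Pi G^\top\mathbf V\|^2}{4D^2\tau^2}\ge\frac{\|\Pi G^\top B\|^2}{4D^2\tau^2\alpha^2}.$$

Substituting the value of $\tau$ in each scheme proves part 1.

*Part 2.* In both schemes, (8) gives exactly

$$B'=B-\alpha^3GC. \tag{9}$$

This is the required update in Scheme I. In Scheme II, integrating $J$ along the step gives

$$s_h'-s_h=-\eta\tau^{-2}\big(D^{-2}\Pi+\mathcal O(\alpha^{1/2})\big)G^\top v_h.$$

Stacking these columns and multiplying by $Q/\alpha$ gives the update of $C$. The bound on $F^\top\hat G$ follows from $B^\top(GC)=(\Pi G^\top B)^\top C$.

*Part 3.* Write

$$\sum_hJ(\theta_h)G^\top v_h=J(\bar\theta)G^\top\bar v+\sum_h\big(J(\theta_h)-J(\bar\theta)\big)G^\top v_h.$$

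Both terms are $\mathcal O(\|G\|)$, since $\theta_h-\bar\theta=\mathcal O(\alpha)$ and $v_h=\mathcal O(1/\alpha)$. Finally, $\eta\tau^{-2}\lesssim\bar\eta\alpha$ in both schemes. ∎

Set $T_0=\lfloor\alpha^{-1/8}/\bar\eta\rfloor$ and $\xi_t=e_t+\alpha^{3/8}$.

**Lemma D.2.** *All iterates $t\le T_0$ are regular, and*

$$\|F_t^\top F_t-I\|\lesssim\alpha^{3/8},\qquad \|\bar\theta_t\|\lesssim\alpha^{7/8},\qquad \sum_{t<T_0}\bar\eta\,\xi_t\lesssim\alpha^{1/4}.$$

*Some $t_*<T_0$ satisfies $\|\hat G_{t_*}\|+\xi_{t_*}\lesssim\alpha^{1/16}$.*

*Proof.* The initial iterate is regular. Suppose that all iterates before $t\le T_0$ are regular. Summing Lemma D.1(1) gives

$$\sum_{j<t}\bar\eta\,\big(\|\hat G_j\|^2+e_j^2/\alpha\big)\lesssim1. \tag{10}$$

Since $\bar\eta t\le\alpha^{-1/8}$, Cauchy–Schwarz yields $\sum_{j<t}\bar\eta e_j\lesssim\alpha^{7/16}$.

By Lemma D.1(2), step $j$ changes $F^\top F$ by $\mathcal O(\bar\eta(e_j+\alpha^{1/2}))$. These changes sum to $\mathcal O(\alpha^{3/8})$. By Lemma D.1(3), $\|\bar\theta_t\|\lesssim\alpha^{7/8}$. Hence iterate $t$ is regular, which closes the induction.

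The bound on $\sum\bar\eta\xi_t$ follows from the bound on $\sum\bar\eta e_t$. Averaging (10) over $j<T_0$ gives $t_*$. ∎

The next lemma keeps the trajectory away from suboptimal stationary points. It allows the driving matrix to change at every step, which the ReLU case will require.

**Lemma D.3.** *Let $U$ be a deterministic orthonormal $r$-frame, with $r\le k$, in the space from which $\Xi$ is drawn. There is $\rho\gtrsim1$, depending only on $\delta$ and the dimensions, for which the following holds with probability at least $1-\delta/2$. Suppose that $t\le T_0$ and that every $j<t$ satisfies*

$$-\hat G_j=(I-F_jF_j^\top)(UK_jU^\top-\Omega_j^-)F_j+\mathcal O(\xi_j), \tag{11}$$

*where $K_j,\Omega_j^-\succeq0$ are $\mathcal O(1)$ and $\Omega_j^-U=0$. Then $\sigma_r(U^\top F_t)\ge\rho$.*

*Proof.* Let $2\rho$ be the lower bound in Lemma G.1, and work on the event of that lemma. Put $Z=U^\top F$ and $\Phi=ZZ^\top$, so that $\Phi_0\succeq3\rho^2I$. Dropping the index $j$, Lemma D.1(2) and (11) give

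$$Z'=Z+\bar\eta\,\big(KZ-\Phi KZ+ZF^\top\Omega^-F\big)+\mathcal O(\bar\eta\xi).$$

Therefore

$$\Phi'=\Phi+\bar\eta\,\big(K\Phi+\Phi K-2\Phi K\Phi+2ZF^\top\Omega^-FZ^\top\big)+\mathcal O(\bar\eta\xi).$$

Suppose that $\Psi=\Phi-\mu I\succeq0$ for some $\mu\in[0,1]$, and set $L=(1-2\mu)K-\Psi K$. Expanding shows that

$$K\Phi+\Phi K-2\Phi K\Phi=2\mu(1-\mu)K+L\Psi+\Psi L^\top.$$

Consequently,

$$\Phi'-\mu I=(I+\bar\eta L)\Psi(I+\bar\eta L)^\top+2\bar\eta\mu(1-\mu)K+2\bar\eta ZF^\top\Omega^-FZ^\top+\mathcal O(\bar\eta\xi).$$

The first three terms on the right are positive semidefinite. Thus each step lowers a valid bound $\mu$ by at most $\mathcal O(\bar\eta\xi)$. By Lemma D.2 the total decrease from $\mu=3\rho^2$ is $\mathcal O(\alpha^{1/4})$, which is less than $2\rho^2$. ∎

### D.2 Global convergence for arbitrary labels

Let $\Gamma$ be the operator on $\mathcal C$ defined by $s^\top\Gamma\tilde s=\operatorname{tr}(S^\top\Sigma\tilde S)$. Its spectrum lies in $[1/\Lambda,\Lambda]$. By (4),

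$$\mathbb E\langle VXS,\tilde VX\tilde S\rangle=\langle V,\tilde V\rangle\,s^\top\Gamma\tilde s.$$

Let $A^*$ now be the minimizer of $\mathcal L$ over matrices of any rank, and put $E=A-A^*$. Then

$$\mathcal L(A)-\mathcal L(A^*)=\tfrac12\langle E\Gamma,E\rangle.$$

Taking $A=0$ shows that $A^*=\mathcal O(1)$.

In the empirical case, Chebyshev's inequality shows that, with probability at least $1-\delta/2$, all empirical second moments of $(X,Y)$ are within $\mathcal O(\alpha)$ of their expectations. In either case, then, $\ell$ is a quadratic with $G=E\Gamma+\mathcal O(\alpha(1+\|A\|))$, and (7) holds.

Define

$$\Gamma_0=\Gamma-\frac{\Gamma uu^\top\Gamma}{u^\top\Gamma u},\qquad \Omega=A^*\Gamma_0A^{*\top}.$$

Then $0\preceq\Gamma_0\preceq\Gamma$ and $\Gamma_0u=0$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Omega$, and let $U$ contain orthonormal eigenvectors for the first $k$.

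**Reduction to the subspace iteration.** Fix $t<T_0$. The definition of $e$ and the bound $\bar s=u+\mathcal O(\xi)$ give $Gu=\mathcal O(\xi)$, and hence $G^\top B=\mathcal O(\xi)$. It follows that

$$G=E\Gamma+\mathcal O(\xi)=E\Gamma_0+\mathcal O(\xi),\qquad B^\top E=\mathcal O(\xi).$$

By (5), $A\Gamma_0=BC^\top\Gamma_0+\mathcal O(\xi)$. Multiplying by $B^\top$ and using $B^\top B=I+\mathcal O(\xi)$ gives $C^\top\Gamma_0=B^\top A^*\Gamma_0+\mathcal O(\xi)$. Therefore

$$E\Gamma_0=-(I-BB^\top)A^*\Gamma_0+\mathcal O(\xi).$$

Substituting the last two relations into $GC$ and into $\langle E\Gamma,E\rangle$ yields

$$-\hat G=(I-BB^\top)\Omega B+\mathcal O(\xi), \tag{12}$$

$$2\mathcal L(A)-2\mathcal L(A^*)=\operatorname{tr}\Omega-\operatorname{tr}(B^\top\Omega B)+\mathcal O(\xi). \tag{13}$$

**Near-optimality at $t_*$.** Since $(I-BB^\top)B=\mathcal O(\xi)$, we may replace $\Omega$ in (12) by $\Omega-\lambda_kI$. This matrix has the form required in (11). Lemma D.3 therefore shows that $Z=U^\top B$ is invertible with $Z^{-1}=\mathcal O(1)$. Moreover,

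$$\operatorname{tr}\big(Z^{-1}U^\top(I-BB^\top)\Omega B\big)=\sum_{i\le k}\lambda_i-\operatorname{tr}(B^\top\Omega B). \tag{14}$$

At $t_*$ the left side is $\mathcal O(\alpha^{1/16})$, by (12) and Lemma D.2. Then (13) gives

$$2\mathcal L(A_{t_*})-2\mathcal L(A^*)=\sum_{i>k}\lambda_i+\mathcal O(\alpha^{1/16}).$$

For any $\tilde A$ of rank at most $k$, the Eckart–Young theorem gives

$$2\mathcal L(\tilde A)-2\mathcal L(A^*)\ge\|(\tilde A-A^*)\Gamma_0^{1/2}\|^2\ge\sum_{i>k}\lambda_i.$$

Finally, $\ell$ decreases up to time $T_0$, and $\ell-\mathcal L$ has gradient $\mathcal O(\alpha)$ on a ball containing the iterates. Hence

$$\mathcal L(A_{T_0})\le\min_{\operatorname{rank}\tilde A\le k}\mathcal L(\tilde A)+\mathcal O(\alpha^{1/16}).$$

Here $k=R$ and $T_0=\lfloor\alpha^{-25/8}\rfloor$, and the two failure probabilities sum to $\delta$. The second inequality of the theorem follows from Example 2.3. ∎

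## E Proof of Theorem 3.3

In this section $A^*$ is the teacher's coefficient matrix, $E=A-A^*$, and $\ell=\mathcal L-\mathcal L(A^*)$.

### E.1 Geometric convergence near the teacher

**Lemma E.1.** *Assume (7), $\operatorname{rank}A^*=R$, $\sigma_R(A^*\Pi)\gtrsim1$ and $\ell(A)\asymp\|E\|^2$. Assume also that $G=E\Gamma+\mathcal O(\|E\|^2)$ whenever $\|E\|<1/\Lambda$, for some $\Gamma\succ0$ with $\Gamma,\Gamma^{-1}=\mathcal O(1)$. If $\ell(A_{T_0})\lesssim\alpha^{1/16}$, then all three conclusions of Theorem 3.3 hold.*

*Proof.* Consider a regular iterate with $\ell(A)\le\ell(A_{T_0})$, so that $\|E\|\lesssim\alpha^{1/32}$. Set

$$A^\circ=A^*(I-u\bar s^\top),\qquad E^\circ=E(I-u\bar s^\top)=BC^\top-A^\circ.$$

The matrix $A^\circ$ has rank at most $R$ and equals $A^*\Pi+\mathcal O(\alpha^{1/2})$. It therefore has rank $R$, and $(A^\circ)^+=\mathcal O(1)$.

In Scheme I we have $B^+=\mathcal O(1)$. The projector $\mathsf P=I-BB^+$ satisfies $\mathsf PE^\circ=-\mathsf PA^\circ$, so

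$$\mathsf PE^\circ=\mathsf PE^\circ(A^\circ)^+A^\circ=\mathsf PE^\circ(A^\circ)^+(BC^\top-E^\circ).$$

Adding $BB^+E^\circ$ gives

$$E^\circ=X_1C^\top+BX_2^\top+\mathcal O(\|E\|^2),\qquad X_1,X_2=\mathcal O(\|E\|).$$

In Scheme II the same argument, applied to the transposes, gives the same decomposition. Since $E^\circ\Pi=E^\circ$ and $C^\top\Pi=C^\top$, we may replace $X_2$ by $\Pi X_2$.

Using $E=(Eu)\bar s^\top+E^\circ$, we obtain

$$\|E\|^2\lesssim\langle G,E\rangle=\langle G\bar s,Eu\rangle+\langle GC,X_1\rangle+\langle\Pi G^\top B,X_2\rangle+\mathcal O(\|E\|^3).$$

Thus $\|E\|\lesssim\|\hat G\|+e$. By Lemma D.1(1), there is an absolute constant $c'$ with

$$\ell(A')\le(1-\bar\eta\Lambda^{-c'})\,\ell(A). \tag{15}$$

As long as the iterates after $T_0$ are regular, (15) and $\|G\|\lesssim\sqrt\ell$ give $\sum_{t\ge T_0}\bar\eta\|G_t\|\lesssim\alpha^{1/32}$. By Lemma D.1, $F$ then moves by $\mathcal O(\alpha^{1/32})$ in total, and $\bar\theta$ moves by $\mathcal O(\alpha)$. Lemma D.2 and induction show that all iterates are regular. This proves conclusion 3.

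Since $\bar\eta\Lambda^{-c'}\ge\alpha^5$ and $\alpha^5T_0\le1$, (15) proves conclusion 1. Conclusion 2 follows because $\sigma$ is 1-Lipschitz and $\|g_E(\tilde X)\|\le\|E\|\|\tilde X\|$ by Cauchy–Schwarz. ∎

**Proof of part (a).** The noise is uncorrelated with $X$, so $A^*$ minimizes $\mathcal L$ and $G=E\Gamma$. Section D.2 with $k=H-1\ge R$ gives $\ell(A_{T_0})\lesssim\alpha^{1/16}$. Lemma E.1 completes the proof. ∎

### E.2 Proof of part (b)

**The loss and its gradient.** We check below that the logits stay circulant. We therefore replace $\mathcal C$ by the circulant matrices, with the shifts divided by $\sqrt D$ as an orthonormal basis.

Write $\sigma(z)=pz+q|z|$, where $p=(1+\kappa)/2$ and $q=(1-\kappa)/2$. Fix a channel $m$, and put $a=A_m$ and $a^*=A_m^*$. Each of its $D$ pre-activations is $D^{-1/2}\langle a,x\rangle$, where $x$ is a shifted copy of $X$. By homogeneity of $\sigma$ and symmetry of $x$, this channel contributes

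$$\ell_m=\frac{p^2}2\|a-a^*\|^2+\frac{q^2}2\,\mathbb E\big(|\langle a,x\rangle|-|\langle a^*,x\rangle|\big)^2. \tag{16}$$

Hence $\|E\|^2/8\le\ell\le\|E\|^2/2$.

Let $\vartheta$ be the angle between $a\ne0$ and $a^*$. Gaussian integration by parts gives the standard formula (see Tian, 2017, for ReLU)

$$G_m=\beta a-\gamma a^*,\qquad \beta=p^2+q^2-\frac{2q^2\|a^*\|\sin\vartheta}{\pi\|a\|},\qquad \gamma=p^2+q^2-\frac{2q^2\vartheta}{\pi}. \tag{17}$$

It implies

$$\beta\le1,\qquad |\beta|\,\|a\|\le\|a\|+\|a^*\|,\qquad \frac{\pi-\vartheta}{2\pi}\le\gamma\le1.$$

At $a=0$, our convention for $\sigma'(0)$ gives $G_m=\beta a-\gamma a^*$ with $\beta=0$ and $\gamma=p^2$. The same $\beta$ and $\gamma$ occur at every output position. The unconstrained gradient is therefore circulant, and (8) keeps the logits circulant.

The function $\ell_m$ is a quadratic with Hessian $(p^2+q^2)I$, minus the convex function $q^2\,\mathbb E|\langle a,x\rangle\langle a^*,x\rangle|$. Our choice at $a=0$ corresponds to the subgradient $0$ of this convex function. Thus (7) holds everywhere, and Section D.1 applies.

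With hats denoting normalized vectors, (17) also gives

$$G_m-(p^2+q^2)(a-a^*)=\frac{2q^2\|a^*\|}{\pi}\big(\vartheta\,\hat a^*-\sin\vartheta\,\hat a\big)=\mathcal O(\vartheta^2). \tag{18}$$

When $\|E\|<1/\Lambda$ we have $\vartheta\lesssim\|E\|$. So Lemma E.1 applies with $\Gamma=(p^2+q^2)I$, once we show that $\ell(A_{T_0})\lesssim\alpha^{1/16}$.

**An invariant.** Let $U$ be an orthonormal basis of the row space of $A^*\Pi$, and work on the event of Lemma D.3. Let $B_m$ and $\bar v_m$ be the blocks of channel $m$, and put $b_m=A_m^*C$. We prove by induction that, for $t\le T_0$,

$$\sigma_R(U^\top C)\ge\rho,\qquad \langle B_m,b_m\rangle\ge0\quad\text{for every }m. \tag{19}$$

The second condition prevents a channel from settling with the wrong sign. Both conditions hold at $t=0$, where $B=0$. Assume that they hold up to some $t<T_0$.

Since $b_m=A_m^*\Pi UU^\top C$, we have $\|b_m\|\ge\rho\|A_m^*\Pi\|\gtrsim1$. By (5), $\bar v_m,B_m=\mathcal O(\|a\|)$. Also $\bar s^\top C=\mathcal O(\alpha^{1/2})$ and $C^\top C=I+\mathcal O(\alpha^{3/8})$. Therefore

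$$aC=B_m+\mathcal O(\alpha^{3/8}\|a\|),\qquad G_mC=\beta B_m-\gamma b_m+\mathcal O(\alpha^{3/8}). \tag{20}$$

If $a\ne0$, then (19) and (20) imply

$$\langle(\hat a+\hat a^*)C,b_m\rangle\ge\frac{\|b_m\|^2}{\|a^*\|}-\mathcal O(\alpha^{3/8})\gtrsim1.$$

Hence $\pi-\vartheta\ge\|\hat a+\hat a^*\|\gtrsim1$, and so $\gamma\gtrsim1$. This bound also holds when $a=0$.

By Lemma D.1(2), $b_m'=b_m+\mathcal O(\alpha^4)$. Combining this with (9) and (20),

$$\langle B_m',b_m'\rangle\ge(1-\alpha^3\beta)\langle B_m,b_m\rangle+\alpha^3\big(\gamma\|b_m\|^2-\mathcal O(\alpha^{3/8})\big)\ge0.$$

This propagates the second condition in (19).

To propagate the first, it suffices to show that (19) implies (11). If $\xi_t$ exceeds a suitable fixed negative power of $\Lambda$, then (11) holds with $K_t=0$ and $\Omega_t^-=0$, because $\hat G=\mathcal O(1)$.

Otherwise, (20) gives $\beta B_m=\gamma b_m+\mathcal O(\xi)$. Pairing with $b_m$ gives $\beta\langle B_m,b_m\rangle\gtrsim1$. By (19), $0\le\langle B_m,b_m\rangle\lesssim1$. Thus $\beta$ is positive and $\beta\asymp1$, so

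$$B_m=(\gamma/\beta)\,b_m+\mathcal O(\xi).$$

Next, $C^\top\hat G=\mathcal O(\xi)$ by Lemma D.1(2), and $(I-CC^\top)\Pi A_m^\top=\mathcal O(\xi)$ by (5). Inserting (17) into $\hat G=\sum_m\Pi G_m^\top B_m$ therefore gives

$$-\hat G=(I-CC^\top)\Omega_tC+\mathcal O(\xi),\qquad \Omega_t=\sum_m\frac{\gamma_m^2}{\beta_m}\,\Pi A_m^{*\top}A_m^*\Pi. \tag{21}$$

Here $\Omega_t=UK_tU^\top$, where $K_t$ is positive definite with all eigenvalues $\asymp1$. This is (11) with $\Omega_t^-=0$, and Lemma D.3 closes the induction.

**The loss at $t_*$.** At the time $t_*$ of Lemma D.2, $\xi$ is small, so (21) applies. It gives

$$(I-CC^\top)UK_{t_*}U^\top C=\mathcal O(\alpha^{1/16}).$$

By (19), $K_{t_*}U^\top C$ has a right inverse of size $\mathcal O(1)$. Hence $(I-CC^\top)U=\mathcal O(\alpha^{1/16})$, and (17) gives $G\Pi(I-CC^\top)=\mathcal O(\alpha^{1/16})$. The quantities $Gu$ and $GC$ satisfy the same bound. Therefore

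$$G=Guu^\top+GCC^\top+G\Pi(I-CC^\top)=\mathcal O(\alpha^{1/16}).$$

In every channel we now have $\beta a=\gamma a^*+\mathcal O(\alpha^{1/16})$, with $\beta,\gamma\asymp1$ both positive. Thus $\vartheta\lesssim\alpha^{1/16}$, and (18) gives $\|E\|\lesssim\alpha^{1/16}$. Consequently $\ell(A_{T_0})\le\ell(A_{t_*})\lesssim\alpha^{1/8}$, and Lemma E.1 completes the proof. ∎

## F Proofs of the lower bounds

### F.1 Proof of Theorem 3.2

Let $\mathsf A$ be the adjacency matrix of a graph with $n$ vertices and clique number $\omega$. Given $2\le w\le n$, it is NP-hard to decide whether $\omega>w$. The theorem of Motzkin and Straus (1965) states that the maximum of $y^\top\mathsf Ay$ over probability vectors is $1-1/\omega$. Put

$$\mathsf N=w\mathsf A-(w-1)\mathbf 1\mathbf 1^\top,\qquad \nu=\max\{y^\top\mathsf Ny:\ y\ge0,\ \|y\|=1\}.$$

The maximum of $y^\top\mathsf Ny$ over probability vectors is $1-w/\omega$. Hence $\nu\le0$ if $\omega\le w$, and $\nu\ge1/n$ if $\omega>w$.

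**Construction.** Let $D=n+2(R-1)$, and let $\Omega_1$ be $\mathsf N+n^2I$ padded with zeros to size $D\times D$. Let $\mathsf P_0$ be the projector onto the span of the vectors $\mathbf e_{n+2l-1}-\mathbf e_{n+2l}$ for $1\le l<R$. Set

$$\lambda=2n\|\Omega_1\|^2,\qquad \Omega=\Omega_1+\lambda\mathsf P_0.$$

Both $\Omega_1$ and $\Omega$ are diagonally dominant, with nonnegative diagonals and polynomially bounded integer entries. Each is therefore a sum of polynomially many matrices $zz^\top$ with $z=\mathbf e_i$ or $z=\mathbf e_i\pm\mathbf e_j$. Taking the vectors for $\Omega$ as rows gives $Z\in\{0,\pm1\}^{d\times D}$ with $Z^\top Z=\Omega$.

For the labels in the theorem, the loss is $\frac12\sum_i\|Z-\sum_hv_h(S_h\mathbf e_i)^\top\|^2$. All positions $i$ pose the same problem, and $S_h\mathbf e_i$ can be any positive probability vector. An $R$-dimensional subspace is spanned by such vectors exactly when it contains a positive vector. Hence

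$$\mathcal L_R^{\rm TF}=\tfrac D2(\operatorname{tr}\Omega-\psi),\qquad \psi=\sup\operatorname{tr}(\mathsf P\Omega),$$

where the supremum is over rank-$R$ orthogonal projectors whose range contains a positive vector. We claim that

$$0\le\psi-\big(\lambda(R-1)+n^2+\nu\big)\le\frac1{2n}. \tag{22}$$

**Lower bound.** Pad a maximizer in the definition of $\nu$ with zeros, and add a small positive multiple of $\mathbf 1$. The resulting vector is positive and orthogonal to the range of $\mathsf P_0$. Take its span together with that range, and let the multiple tend to zero.

**Upper bound.** Let $s$ be a positive unit vector in the range of $\mathsf P$, and put

$$\chi=\|(I-\mathsf P)\mathsf P_0\|^2=R-1-\operatorname{tr}(\mathsf P\mathsf P_0).$$

Positivity of $s$ gives $\|\mathsf P_0s\|^2\le1/2$. Let $y$ be the unit vector in the direction of $(I-\mathsf P_0)s$. Since $(I-\mathsf P)s=0$, we have $\|(I-\mathsf P)y\|^2\le\chi$. The rank-$R$ projector $\tilde{\mathsf P}=\mathsf P_0+yy^\top$ thus satisfies

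$$\|\mathsf P-\tilde{\mathsf P}\|^2=2\|(I-\mathsf P)\tilde{\mathsf P}\|^2\le4\chi.$$

The first $n$ coordinates of $y$ are nonnegative and $\Omega_1\succeq0$, so $\operatorname{tr}(\tilde{\mathsf P}\Omega_1)=y^\top\Omega_1y\le n^2+\nu$. Therefore

$$\operatorname{tr}(\mathsf P\Omega)\le\lambda(R-1)+n^2+\nu+2\sqrt\chi\,\|\Omega_1\|-\lambda\chi.$$

The last two terms sum to at most $\|\Omega_1\|^2/\lambda=1/(2n)$, which proves (22).

By (22), the values of $\mathcal L_R^{\rm TF}$ in the two cases lie on opposite sides of a known interval of length $D/(4n)\ge1/4$. An approximation within $1/10$ decides whether $\omega>w$. ∎

### F.2 Proof of Theorem 3.4

In both data models, $\ell$ is at least a positive multiple of $\|A-A^*\|^2$. In model (b), this follows by applying (16) to each output entry, so it also holds for non-circulant students. If $H<R$, then $\|A-A^*\|\ge\sigma_R(A^*)$, which proves the first claim.

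Let $H=R$. Zero excess loss would give $\mathbf V\mathbf S^\top=A^*$. Since $A^*$ has rank $R$, every $s_h$ would then lie in the row space of $A^*$. All matrices in this space vanish at a common entry, whereas softmax weights are positive. Hence no weights attain zero excess loss.

By the descent hypothesis and Cauchy–Schwarz,

$$\sum_{2^j\le t<2^{j+1}}\|W^{(t+1)}-W^{(t)}\|\le\sqrt{2^j\ell_{2^j}/c_0}.$$

If $t(\log t)^3\ell_t$ were bounded, the right side would be at most a constant times $j^{-3/2}$, which is summable. The weights would then converge, and by continuity their limit would have zero excess loss. This is a contradiction. ∎

## G Technical lemma

**Lemma G.1.** *Let $U$ be a fixed orthonormal $r$-frame in $\mathbb R^{n}$, and let $\Xi$ be a uniformly random orthonormal $k$-frame, with $r\le k\le n$. With probability at least $1-\delta/2$,*

$$\sigma_r(U^\top\Xi)\ge\frac{\delta^{3/2}}{8k^2\sqrt n}.$$

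*Proof.* Write $\Xi=\mathsf G(\mathsf G^\top\mathsf G)^{-1/2}$ for a standard Gaussian matrix $\mathsf G\in\mathbb R^{n\times k}$. Then $\sigma_r(U^\top\Xi)\ge\sigma_r(U^\top\mathsf G)/\|\mathsf G\|$.

The rows of $U^\top\mathsf G$ are independent standard Gaussian vectors in $\mathbb R^k$. Each lies within distance $x$ of the span of the others with probability at most $x$. With probability at least $1-\delta/4$, all $r$ of these distances therefore exceed $\delta/(4r)$. Every unit vector in $\mathbb R^r$ has a coordinate of size at least $r^{-1/2}$, so on this event $\sigma_r(U^\top\mathsf G)\ge\delta/(4r^{3/2})$.

By Markov's inequality, $\|\mathsf G\|^2\le4nk/\delta$ with probability at least $1-\delta/4$. Combining the two bounds proves the lemma. ∎
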